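# Skinny Gibbs under Weak Penalties: Matching Worst-Case Conditions on the Prior and the Signal for Model Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which priors and signal strengths make the Skinny Gibbs posterior of Narisetty, Shen and He (2019) strongly selection consistent in logistic regression with $n$ observations and $p$ covariates. The hyperparameters combine into a penalty $\rho$ per selected variable. We consider bounded fixed designs with a lower Fisher eigenvalue bound of order $m$, true models of size at most $s\le m$, and the posterior restricted to models of size at most $m$. We assume that $m^2\max(\rho,\log p)=o(n)$ and that the slab variance is bounded away from zero. Consistency holds if $\rho-\log p-\frac12\log\log p\to\infty$ and the smallest squared nonzero coefficient exceeds a constant times

$$
\frac{\rho}{n}\Big[1+\min\Big\{K,\frac{sK^2}{m}\Big\}\Big],\qquad K=\min\Big\{m,\frac{\rho}{\rho-\log p+\log m}\Big\}.
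$$

In the worst case over these designs, with eigenvalue bound at most $1/10$ and signal level at most $s^{-1/2}$, both conditions are also necessary, the second up to its constant. The term involving $K$ comes from models in which many weak proxies replace the true covariates. It can raise the required squared signal above the usual order $\log p/n$ by an unbounded factor. The theory includes a fixed slab combined with inclusion probability $1/p$, or with a uniform prior on that probability.

*Keywords:* Variable Selection; Spike and Slab Prior; Strong Selection Consistency; Minimum Signal Strength; High Dimensional Data; Logistic Regression

## 1 Introduction

Many studies with a binary outcome record far more covariates than subjects, and the first task of the analysis is to decide which covariates matter. Penalized likelihood methods answer with one model. Bayesian methods answer with a distribution over models, and a natural requirement is that the posterior probability of the true model tend to one. This property, called strong selection consistency, was studied for linear regression by Johnson and Rossell (2012), Narisetty and He (2014) and Castillo et al. (2015), among others.

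For logistic regression, Narisetty, Shen and He (2019), henceforth NSH, introduced the Skinny Gibbs sampler, whose cost per iteration is linear in $p$. Their main result, Theorem 3.6, gives strong selection consistency among models of restricted size. It uses a slab variance of order $\max(1,p^{2+2\delta}/n)$ and squared nonzero coefficients of order at least $s\log p/n$. For related posteriors, Lee et al. (2025) and Li and Lu (2026) reduced the signal requirement to order $\log p/n$.

These results rest on priors whose penalty for a variable exceeds $\log p$ by a further multiple of $\log p$. Common default priors, such as a fixed slab with inclusion probability $1/p$, need not do so. Rossell (2022) argued for lighter penalties in linear regression because they can improve power. We determine how light the penalty can be in logistic regression and how much signal each choice requires. The following contributions hold under Conditions 3.1–3.3 below, which restrict the models to size $m$ with $m^2\max(\rho,\log p)=o(n)$.

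- We give the condition on the prior that is necessary and sufficient for consistency over the design class, together with the exact worst-case order of the posterior odds against the true model.
- For every prior meeting that condition, we find the required signal strength up to a constant. A lighter penalty can require a *stronger* signal, and the threshold has three regimes.
- For the prior of NSH, the required squared signal is of order $\log(np)/n$. Their upper eigenvalue and sub-Gaussian conditions are not needed.
- We bound Bayes factors by mixtures of exact likelihood ratios, losing only a constant factor per added variable even when the true model grows.

Section 2 describes the posterior. Section 3 states the results and compares them with earlier work. Section 4 applies them to particular priors, and Section 5 concludes. All proofs are in the supplementary materials that follow.

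## 2 Variable selection with Skinny Gibbs

Let $X$ be a fixed $n\times p$ matrix with rows $x_i$ and columns $X_j$. The responses $\mathbf E=(E_1,\dots,E_n)'$ are independent, with

$$
P(E_i=1)=F(x_i\beta_0),\qquad F(x)=e^x/(1+e^x).
$$

The log-likelihood is denoted by $L_n$, and the support of $\beta_0$ by $t$. Dependence on $n$ is mostly suppressed.

### 2.1 Prior specification

The indicators $Z_j$ are independent Bernoulli$(q)$ variables. Given $Z_j=0$ the coefficient $\beta_j$ is $N(0,\tau_0^2)$, and given $Z_j=1$ it is $N(0,\tau^2)$. We identify $Z$ with the set of selected covariates. For a set $k$, we write $\beta(k)$ and $X_k$ for the corresponding coordinates and columns.

### 2.2 The Skinny Gibbs posterior

Theorem 3.1 of NSH identifies the stationary distribution of the sampler when the exact scale mixture for the logistic distribution is used. After the latent variables are integrated out, the density of $(Z,\beta)$ at $Z=k$ is proportional to

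$$
\Big\{\frac{q\tau_0}{(1-q)\tau}\Big\}^{|k|}
\exp\Big\{L_n(\beta(k))-\frac{\|\beta(k)\|^2}{2\tau^2}-\frac{n+\tau_0^{-2}}{2}\|\beta(k^c)\|^2\Big\}.
$$

Integrating over $\beta$ gives

$$
P(Z=k\mid\mathbf E)\propto e^{-\rho|k|}J_k,\qquad
J_k=\Big(\frac n{2\pi}\Big)^{|k|/2}\int_{\mathbb R^k}e^{L_n(\beta)-L_n(\beta_0)-\|\beta\|^2/(2\tau^2)}\,d\beta, \tag{1}
$$

where

$$
\rho=\log\frac{\sqrt n\,\tau}{\omega},\qquad \omega=\frac{q}{1-q}\sqrt{1+n\tau_0^2}.
$$

We call $\rho$ the penalty. The spike variance enters only through $\omega$, so it needs no separate condition.

## 3 Theoretical results

**Notations:** Let $\mu_i=F(x_i\beta_0)$, $\sigma_i^2=\mu_i(1-\mu_i)$ and $\Sigma=\operatorname{diag}(\sigma_i^2)$. For a size bound $m$, define the posterior odds against the true model by

$$
R_n=\sum_{k\ne t,\ |k|\le m}\frac{P(Z=k\mid\mathbf E)}{P(Z=t\mid\mathbf E)}.
$$

Then $P(Z=t\mid\mathbf E,\ |Z|\le m)=(1+R_n)^{-1}$, so strong selection consistency means that $R_n\to0$ in probability. We write $a_n\asymp b_n$ when $a_n/b_n$ is bounded away from zero and infinity.

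**Condition 3.1** (On Dimensions and the Slab)**.** *We have $p\to\infty$, $1\le s\le m\le p$, $m\ge2$ and $m^2\max(\rho,\log p)=o(n)$. Also $\tau\ge\tau_*$ for a fixed $\tau_*>0$.*

**Condition 3.2** (On the Design)**.** *For fixed $C_0$ and $\lambda>0$, we have $\|X_j\|^2=n$, $|x_{ij}|\le C_0$, and*

$$
\lambda_{\min}(n^{-1}X_k'\Sigma X_k)\ge\lambda\quad\text{whenever }k\supset t\text{ and }|k\setminus t|\le m.
$$

**Condition 3.3** (On the True Model)**.** *We have $1\le|t|\le s$ and $\min_{j\in t}|\beta_{0j}|\ge b$.*

Let $\mathcal C_n(b)$ be the class of pairs $(X,\beta_0)$ satisfying Conditions 3.2 and 3.3. Condition 3.2 keeps only the entry bound and the lower eigenvalue bound from Condition 3.3 of NSH. We do not require centered columns, so an intercept is allowed.

The thresholds are expressed through the excess penalty $\Delta=\rho-\log p$ and

$$
\theta=p\sqrt{\log p}\;e^{-\rho}=\frac{p\,\omega\sqrt{\log p}}{\sqrt n\,\tau}.
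$$

Thus $\theta\to0$ exactly when $\Delta-\frac12\log\log p\to\infty$. In that case put

$$
K=\min\Big\{m,\frac{\rho}{\Delta+\log m}\Big\},\qquad
Q=\min\Big\{K,\frac{sK^2}{m}\Big\},\qquad
\Psi=\rho(1+Q).
$$

**Theorem 3.4** (Sufficiency)**.** *There is a constant $C_1$, depending only on $\lambda$, with the following property. If Condition 3.1 holds, $\theta\to0$ and $nb^2\ge C_1\Psi$, then for every sequence $(X,\beta_0)\in\mathcal C_n(b)$,*

$$
R_n=O_P(\theta),\qquad\text{and hence}\qquad P(Z=t\mid\mathbf E,\ |Z|\le m)\xrightarrow{\rm P}1.
$$

**Theorem 3.5** (Necessity)**.** *Suppose that Condition 3.1 holds, $C_0\ge1$ and $\lambda\le1/10$.*

*(a) If $b\le s^{-1/2}$, there is a sequence $(X,\beta_0)\in\mathcal C_n(b)$ such that $P(R_n\ge c\,\theta)\to1$, where $c>0$ depends only on $\tau_*$.*

*(b) If $\theta\to0$ and $nb^2\le2^{-15}\Psi$, there is a sequence $(X,\beta_0)\in\mathcal C_n(b)$ such that*

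$$
P(Z=t\mid\mathbf E,\ |Z|\le m)\xrightarrow{\rm P}0.
$$

Since $s\Psi\le2m^2\rho=o(n)$, the signal threshold $\sqrt{\Psi/n}$ lies well inside the range of part (a). Consistency over the class therefore requires $\theta\to0$. Given this, it holds or fails according to whether $nb^2/\Psi$ is large or small.

**Remark 1** (The source of the threshold)**.** The following informal account may help in reading the proofs. Among $p$ inactive covariates, coefficients of size $\sqrt{\log p/n}$ are hard to tell from noise. Once the number of ways to choose such covariates is counted, each costs about $\Delta+\log m$ in log posterior mass. Dropping a true covariate saves $\rho$, which pays for about $K$ proxies. Condition 3.2 permits correlations of order $m^{-1/2}$ between each proxy and the true linear predictor. So $jK\le m$ proxies can imitate $j$ true covariates whose squared coefficients are of order $jK^2\log p/(mn)$. Maximizing over $j\le s$ produces $Q$.

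**Remark 2** (Other priors on the model)**.** We prove Theorems 3.4 and 3.5(b) for every posterior proportional to $G(|k|)J_k$ such that

$$
\frac{e^{-\rho}}{2m}\le\frac{G(l+1)}{G(l)}\le e^{-\rho},\qquad 0\le l<m. \tag{2}
$$

This includes (1). It also includes the case of a uniform prior on $q$, treated in Section 4.

The restriction on the model size can often be removed. The next statement follows from the prior mass argument of Castillo et al. (2015).

**Proposition 3.6.** *For the posterior (1), assume the hypotheses of Theorem 3.4 and $m\log\{m/(ep\omega)\}\ge2s\rho$. Then $1-P(Z=t\mid\mathbf E)=O_P(\theta)$, with no conditioning on $|Z|$.*

For example, $m\ge Cs$ with $C$ large suffices if $\omega\le p^{-1-c}$ and $\rho=O(\log p)$. It also suffices if $\omega=O(1/p)$ and $\rho=O(\log m)$.

### 3.1 Comparisons with existing Bayesian methods

Lee et al. (2025) obtained the squared signal order $\log p/n$ under $s^3\log p=o(n)$, for a fractional posterior with a data-dependent prior. Li and Lu (2026) obtained it for the ordinary posterior, which is the closest result we know for logistic regression. Their prior on the model size decays at least like $p^{-a}$ per variable, with $a>1$. For fixed logistic designs they assume $s^2\log p=o(n)$, $s^3=o(n\log p)$, two-sided eigenvalue bounds, and third and fourth moment conditions on the design.

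Such heavy penalties correspond to $\Delta\asymp\rho$, where $K$ is bounded and $\Psi\asymp\rho$. Take a Gaussian slab and independent indicators with $\omega\le p^{-1-c}$ and $\rho=O(\log p)$. Theorem 3.4 and Proposition 3.6, with $m$ a large multiple of $s$, then give the same signal order under $s^2\log p=o(n)$ and Condition 3.2 alone. The two cited papers also treat other generalized linear models, which we do not. Our main advance is the range $\Delta=o(\log p)$ and the matching lower bounds.

Two features of our result have antecedents in Gaussian linear regression. Rossell (2022) bounded the expected posterior probability of an overfitted model under Zellner's prior, with a logarithmic factor like the one in $\theta$. He also treated the beta-binomial prior for polynomially growing $p$. Rognon-Vael et al. (2025) studied $L_0$ criteria with penalties close to $\log p$. In our notation, their sufficient signal condition has order $\rho^2/\Delta$, whereas their necessary conditions have order $\rho$. For the logistic posterior, Theorems 3.4 and 3.5 settle when an inflation of this kind is needed and how large it is.

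The proofs use several known tools:

- the mixed parametrization of exponential families (Barndorff-Nielsen 1978);
- the self-concordance of the logistic loss (Bach 2010);
- the logarithmic Sobolev inequality, applied to Gaussian approximation of posteriors by Kasprzak et al. (2022);
- Maurey's sampling argument (Pisier 1981), used for sparse eigenvalues by Oliveira (2016);
- tests against convex hulls (Le Cam 1973), and the second moment method.

Li and Lu (2026) also handle underfitted models by a comparison on affine slices.

## 4 Examples of priors

We begin with the prior of NSH.

**Corollary 4.1.** *Let $p\to\infty$, $\log p=o(n)$, $n\tau_0^2\to0$, $q\asymp1/p$ and $n\tau^2\asymp\max(n,p^{2+2\delta})$ for a fixed $\delta>0$. Let*

$$
s\le m=\big\lfloor\min\{(n/\log p)^{(1-d')/2},\,p\}\big\rfloor,\qquad 0<d'<1.
$$

*If $nb^2\ge C\log(np)$ with $C$ large enough, then over $\mathcal C_n(b)$,*

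$$
R_n=O_P\Big(\frac{\sqrt{\log p}}{\max(\sqrt n,\,p^{1+\delta})}\Big).
$$

*Both orders are sharp in the sense of Theorem 3.5.*

When $\log n=O(\log p)$, this removes from the squared signal condition of NSH the factor $|t|\Lambda_{c|t|}$, where $\Lambda_{c|t|}$ is their largest sparse eigenvalue.

We next take a fixed slab. Suppose that $q$ has the uniform prior of Scott and Berger (2010) and is updated from its Beta full conditional. Then the factor $\{q/(1-q)\}^{|k|}$ in (1) is replaced by $\operatorname{Beta}(|k|+1,p-|k|+1)$.

**Corollary 4.2.** *Let $\tau$ be fixed, $n\tau_0^2=O(1)$, $p\to\infty$, $s\le m$, $2\le m\le p/2$ and $m^2\log(np)=o(n)$. Suppose that either (i) $q\asymp1/p$, or (ii) $q$ has the uniform prior. Put*

$$
K_0=\min\Big\{m,\frac{\log(np)}{\log n}\Big\},\qquad
\Psi_0=\log(np)\Big[1+\min\Big\{K_0,\frac{sK_0^2}{m}\Big\}\Big].
$$

*If $nb^2\ge C\Psi_0$ with $C$ large enough, then over $\mathcal C_n(b)$ we have $R_n=O_P(\sqrt{\log p/n})$ in case (i) and $R_n=O_P(m\sqrt{\log p/n})$ in case (ii).*

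*Suppose also that $C_0\ge1$ and $\lambda\le1/10$. If $nb^2\le c\Psi_0$ with $c$ small enough, consistency over $\mathcal C_n(b)$ fails in both cases. In case (ii), if $b\le s^{-1/2}$, some sequence in $\mathcal C_n(b)$ has $R_n\ge cs\sqrt{\log p/n}$ with probability tending to one.*

For polynomially growing $p$, the quantity $K_0$ is bounded, and these default priors need only $nb^2\ge C\log n$. For $p\ge n$ and $\log p/\log n\le m$, the three regimes are as follows.

| Size bound and eigenvalue order $m$ | Necessary and sufficient order of $nb^2$ |
|---|---|
| $m\ge sK_0^2$ | $\log p$ |
| $sK_0\le m\le sK_0^2$ | $s(\log p)^3/\{m(\log n)^2\}$ |
| $m\le sK_0$ | $(\log p)^2/\log n$ |

The inflation in the last two rows is caused by the prior. On the same class, a prior with $\rho=2\log p$ needs only $nb^2\ge C\log p$. In case (ii) with $s\asymp m$, the worst-case odds have exact order $s\sqrt{\log p/n}$. The quantity restricted by Condition 3.1 thus governs the rate for that prior.

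## 5 Conclusion

Under Conditions 3.1–3.3, the Skinny Gibbs posterior has an exact worst-case threshold in the prior and a signal threshold determined up to a constant. A penalty just above $\log p+\frac12\log\log p$ controls the models that contain the truth. Models that exchange true covariates for weak proxies can then require much more signal.

We have not identified the best constant in the signal condition, nor treated $m^2\rho$ of order $n$ or larger. The lower bounds concern the worst case over a class that allows uncentered columns, and a particular design may behave better. All statements concern the stationary distribution and say nothing about mixing time.

## Supplementary materials

### Part A: Preliminary lemmas

In this part, Conditions 3.1 and 3.2 hold, $1\le|t|\le s$, and $\rho\ge\log p$. All statements are for large $n$, uniformly over such designs. The constants $C,c$ depend only on $C_0,\lambda,\tau_*$ and may change from line to line. An integral over no coordinates means evaluation of the integrand.

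Put $\eta=X\beta_0$, $\xi=\mathbf E-\mu$, $\langle v,w\rangle_\Sigma=v'\Sigma w$ and $\|v\|_\Sigma^2=v'\Sigma v$. Call $v=X\delta$ *sparse* if $\delta$ has at most $m$ nonzero coordinates outside $t$. For such $v$,

$$
\|v\|_\Sigma^2\ge\lambda n\|\delta\|^2,\qquad \|v\|_\infty\le\kappa\|v\|_\Sigma,\qquad
\kappa=C_0\sqrt{\frac{2m}{\lambda n}},\qquad \kappa^2m\rho\to0. \tag{3}
$$

Since $x^2F'(x)\le1$, we have $\|\eta\|_\Sigma^2\le n$, and so $\|\beta_0\|^2\le1/\lambda$.

For $v,w\in\mathbb R^n$, define

$$
D_w(v)=\sum_i\int_0^{v_i}(v_i-x)F'(\eta_i+w_i+x)\,dx,\qquad D=D_0,\qquad \mathcal L(v)=\xi'v-D(v).
$$

Then $L_n(\beta_0+\delta)-L_n(\beta_0)=\mathcal L(X\delta)$, and

$$
\mathbb E\,e^{\xi'v}=e^{D(v)},\qquad D(w+v)=D(w)+v'\nabla D(w)+D_w(v). \tag{4}
$$

The function $\log F'$ is 1-Lipschitz. Consequently, if $\|v\|_\infty\le1/2$,

$$
\tfrac14\|v\|_\Sigma^2\le D(v)\le\|v\|_\Sigma^2,\qquad
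\|\Sigma^{-1}\nabla D(v)-v\|_\Sigma\le\|v\|_\infty\|v\|_\Sigma. \tag{5}
$$

**Lemma A.1.** *Let $f\in C^2(\mathbb R^d)$ satisfy $-\nabla^2f\preceq\Gamma$, where $\Gamma$ is positive definite with diagonal entries at most $n$. Then $(n/2\pi)^{d/2}\int e^f\ge e^{f(x)}$ for every $x$. In particular, for every $\beta$ supported on $k$,*

$$
J_k\ge\exp\{L_n(\beta)-L_n(\beta_0)-\|\beta\|^2/(2\tau^2)\},
$$

*and $J_t\ge c$.*

*Proof.* Integrate the bound $f(x+y)\ge f(x)+y'\nabla f(x)-y'\Gamma y/2$ after exponentiating. This gives $\int e^f\ge e^{f(x)}(2\pi)^{d/2}(\det\Gamma)^{-1/2}$, and $\det\Gamma\le n^d$ by Hadamard's inequality. For $J_k$, take $\Gamma=X_k'X_k/4+\tau^{-2}I$. For $J_t$, also take $\beta=\beta_0$. ∎

Define

$$
H=X_t'\Sigma X_t,\qquad g=X_t'\xi,\qquad \bar v=X_tH^{-1}g.
$$

Let $h_{il}$ be the entries of $X_tH^{-1}X_t'$, and write $h_i=h_{ii}$. Let $V_k$ be the $\Sigma$-orthogonal complement of the span of $X_{k\cap t}$ in the span of $X_{k\cup t}$. For $|k|\le m$, its dimension is $d_k=|k\triangle t|$.

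**Lemma A.2.** *There is an event $\Omega$, with probability tending to one, on which:*

*(i) $\|\bar v\|_\Sigma^2\le|t|\sqrt{\log p}$;*

*(ii) $T^2:=\sum_i\sigma_i^2(\bar v_i^4+h_i^2)\le1/\log p$;*

*(iii) $\xi'v\le8\sqrt{d_k\log p}\,\|v\|_\Sigma$ for all $|k|\le m$ and $v\in V_k$.*

*Proof.* Part (i) follows from $\mathbb E\|\bar v\|_\Sigma^2=|t|$ and Markov's inequality.

For (ii), inequality (3) gives $|h_{il}|\le\kappa^2$. Also $\sum_l\sigma_l^2h_{il}^2=h_i$ and $\sum_i\sigma_i^2h_i=|t|$. Since $\mathbb E\xi_l^4\le\sigma_l^2$, we have $\mathbb E\bar v_i^4\le3h_i^2+\kappa^4h_i$. Hence $\mathbb ET^2\le5\kappa^2m=o(1/\log p)$, and Markov's inequality applies.

For (iii), let $v$ be sparse with $\|v\|_\Sigma=1$, and let $0\le x\le1/\kappa$. By (4) and (5),

$$
P(\xi'v>x)\le e^{D(xv/2)-x^2/2}\le e^{-x^2/4}.
$$

Take $x=4\sqrt{d_k\log p}$ and a $1/2$-net of the unit sphere of $V_k$ with at most $5^{d_k}$ points. The supremum over the sphere is at most twice the maximum over the net. At most $p^d$ models have $d_k=d$, so the failure probability is at most $\sum_{d\ge1}(5p^{-3})^d\to0$. ∎

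For $v$ in the span of $X_t$ we have $\xi'v=\langle\bar v,v\rangle_\Sigma$. On $\Omega$, therefore,

$$
\xi'v\le\|\bar v\|_\Sigma\|v\|_\Sigma\le\sqrt{m\rho}\,\|v\|_\Sigma\qquad\text{for such }v. \tag{6}
$$

Put $r_*=104\sqrt{m\rho}$. Split $J_k=J_k^{\rm near}+J_k^{\rm far}$ according to whether $\|X(\beta-\beta_0)\|_\Sigma\le r_*$.

**Lemma A.3.** *On $\Omega$, we have $J_k^{\rm far}\le e^{-676m\rho}$ for all $|k|\le m$, and $J_t\le\exp(3|t|\sqrt{\log p})$.*

*Proof.* Let $v=X\delta$ lie in the span of $X_{k\cup t}$. By (6) and Lemma A.2(iii),

$$
\xi'v\le13\sqrt{m\rho}\,\|v\|_\Sigma=r_*\|v\|_\Sigma/8.
$$

If $\|v\|_\Sigma>r_*$, convexity and (5) give $D(v)\ge r_*\|v\|_\Sigma/4$. Hence

$$
\mathcal L(v)\le-r_*\|v\|_\Sigma/8\le-r_*^2/16-r_*\sqrt{\lambda n/m}\,\|\delta(k)\|_1/16.
$$

Integration contributes, for each coordinate, the factor $\sqrt{n/2\pi}\cdot32/(104\sqrt{\lambda n\rho})\le1$. This proves the first claim.

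On the near region for $k=t$, (5) and (6) give $\mathcal L(v)\le2\|\bar v\|_\Sigma^2-\|v\|_\Sigma^2/8$. Thus $J_t\le e^{2\|\bar v\|_\Sigma^2}(4/\lambda)^{|t|/2}+1$, which proves the second claim. ∎

The next lemma compares the integral over the true coefficients before and after a shift of the linear predictor. Let $[x]$ be $x$ truncated to $[-1,1]$. Define $\widetilde D_w$ as $D_w$ with $F'(\eta_i+w_i+[x])$ in the integrand. Then $\widetilde D_w(v)=D_w(v)$ when $\|v\|_\infty\le1$. Put

$$
f_w(\gamma)=g'\gamma-\widetilde D_w(X_t\gamma),\qquad
I(w)=\Big(\frac n{2\pi}\Big)^{|t|/2}\int_{\mathbb R^t}e^{f_w(\gamma)}\,d\gamma.
$$

**Lemma A.4.** *On $\Omega$, simultaneously for all $w$ with $\|w\|_\infty\le1$,*

$$
I(w)\le C\,J_t\exp\big(C\|w\|_\Sigma^2/\log p\big).
$$

*Proof.* Let $\varphi$ be the $N(H^{-1}g,H^{-1})$ density, with entropy $S$ and expectation $\mathbb E_\varphi$. Let $\nu$ be the density proportional to $e^{f_w}$, and write $v=X_t\gamma$. Then

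$$
\log\int e^{f_w}=\mathbb E_\varphi f_w+S+{\rm KL}(\varphi\|\nu).
$$

Apply the same identity to the integrand of $J_t$ and drop the nonnegative divergence. This gives

$$
\log\{(2\pi/n)^{|t|/2}J_t\}\ge\mathbb E_\varphi\{g'\gamma-D(v)\}+S-C.
$$

Here we used $\|\beta_0\|^2\le1/\lambda$ and $\mathbb E_\varphi\|\gamma\|^2\le(\|\bar v\|_\Sigma^2+|t|)/(\lambda n)\le1$. Subtracting,

$$
\log\{I(w)/J_t\}\le C+\mathbb E_\varphi\{D(v)-\widetilde D_w(v)\}+{\rm KL}(\varphi\|\nu). \tag{7}
$$

For the middle term, consider $F'(\eta_i+x)-F'(\eta_i+w_i+[x])$ with $|x|\le|v_i|$. It is at most $e\sigma_i^2|w_i|$ when $|x|\le1$, and at most $\sigma_i^2v_i^2e^{|v_i|}$ when $|x|>1$. Hence

$$
D(v)-\widetilde D_w(v)\le C\,U(v),\qquad U(v)=\sum_i\sigma_i^2\big(|w_i|v_i^2+v_i^4e^{|v_i|}\big).
$$

For the last term we use the inequality of Bakry and Émery (1985), after a linear change of variables. It states that if $f_w$ is $C^2$ and $-\nabla^2f_w\succeq\varrho H$ with $\varrho>0$, then

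$$
{\rm KL}(\varphi\|\nu)\le\frac1{2\varrho}\,\mathbb E_\varphi\big[(\nabla\log\varphi-\nabla f_w)'H^{-1}(\nabla\log\varphi-\nabla f_w)\big].
$$

The truncation makes this applicable with $\varrho=e^{-2}$. The difference of gradients is $X_t'\Sigma z$, where

$$
z=\Sigma^{-1}\nabla\widetilde D_w(v)-v,\qquad |z_i|\le e^2|v_i|(|w_i|+|v_i|).
$$

The quadratic form is at most $\|z\|_\Sigma^2$, which is at most $C\,U(v)$ because $w_i^2\le|w_i|$.

Under $\varphi$, the variable $v_i$ is $N(\bar v_i,h_i)$. By (3) and Lemma A.2(i), $|\bar v_i|\le1$ and $h_i\le1$. Therefore

$$
\mathbb E_\varphi v_i^2=\bar v_i^2+h_i,\qquad \mathbb E_\varphi v_i^4e^{|v_i|}\le C(\bar v_i^4+h_i^2).
$$

The Cauchy–Schwarz inequality and Lemma A.2(ii) now give

$$
\mathbb E_\varphi U(v)\le C(T\|w\|_\Sigma+T^2)\le C(1+\|w\|_\Sigma^2/\log p).
$$

Substitution in (7) completes the proof. ∎

### Part B: Proofs of Theorem 3.4 and Proposition 3.6

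*Proof of Theorem 3.4.* For $k\ne t$ with $|k|\le m$, write

$$
a=t\setminus k,\qquad u=k\setminus t,\qquad k_0=k\cap t.
$$

Since $\theta\to0$, we have $e^\rho\ge2p\ge2m$. So (2) gives $G(|k|)/G(|t|)\le e^{\rho(2|a|-|u|)}$, and it suffices to prove

$$
\sum_{k\ne t,\ |k|\le m}e^{\rho(2|a|-|u|)}\,J_k/J_t=O_P(\theta). \tag{8}
$$

We use $p\le e^\rho$ and $e^{-\rho}\le\theta$ repeatedly. By Lemmas A.1 and A.3, on $\Omega$ the far parts contribute at most $C(p+1)^me^{-674m\rho}=O(e^{-\rho})$ to (8).

**Step 1: Removing the shared coefficients.** For $\alpha\in\mathbb R^u$, let $w=w_k(\alpha)$ minimize $D$ over the affine space

$$
X_u\alpha-X_a\beta_0(a)+\operatorname{span}(X_{k_0}).
$$

Since $D$ is strictly convex and coercive, the minimizer is unique and continuous in $\alpha$. It is sparse and does not depend on the responses. It satisfies $X_{k_0}'\nabla D(w)=0$, so (4) gives the exact identity

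$$
\mathcal L(w+X_{k_0}\gamma)=\mathcal L(w)+\xi'X_{k_0}\gamma-D_w(X_{k_0}\gamma).
$$

Suppose that $v=w+X_{k_0}\gamma$ lies in the near region. Then $D(w)\le D(v)\le r_*^2$. This forces $\|w\|_\Sigma\le3r_*$, by (5) and monotonicity of $D$ along rays. By (3), $\|w\|_\infty\le1/2$ and $\|X_{k_0}\gamma\|_\infty\le1$, so $D_w$ may be replaced by $\widetilde D_w$.

For each fixed $\gamma\in\mathbb R^{k_0}$, apply Lemma A.1 to $f_w$ in the coordinates $a$, with $\Gamma=X_a'X_a/4$. Integrating over $\gamma$ yields

$$
\Big(\frac n{2\pi}\Big)^{|k_0|/2}\int_{\mathbb R^{k_0}}e^{f_w(\gamma,0)}\,d\gamma\le I(w).
$$

Bound the prior factor in $J_k$ by one and use Lemma A.4. On $\Omega$, with $w=w_k(\alpha)$,

$$
\frac{J_k^{\rm near}}{J_t}\le C\Big(\frac n{2\pi}\Big)^{|u|/2}\int_{\|w\|_\Sigma\le3r_*}\exp\Big\{\mathcal L(w)+\frac{C\|w\|_\Sigma^2}{\log p}\Big\}\,d\alpha. \tag{9}
$$

**Step 2: Large shifts.** Put $B=2^{14}$ and $r_k^2=B(|u|\log p+|a|\rho)$. For $w$ in the domain of (9), write $w=w_1+w_2$, with $w_1$ in the span of $X_{k_0}$ and $w_2\in V_k$.

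The vector $\Sigma^{-1}\nabla D(w)$ is $\Sigma$-orthogonal to the span of $X_{k_0}$. Thus $w_1$ is the projection of $w-\Sigma^{-1}\nabla D(w)$ on that span, and (3) and (5) give $\|w_1\|_\Sigma\le\kappa\|w\|_\Sigma^2$. By (6) and Lemma A.2(iii),

$$
\xi'w\le\kappa\sqrt{m\rho}\,\|w\|_\Sigma^2+8\sqrt{d_k\log p}\,\|w\|_\Sigma.
$$

If $\|w\|_\Sigma>r_k$, the exponent in (9) is therefore at most

$$
\big\{\tfrac1{16}-\tfrac14+o(1)\big\}\|w\|_\Sigma^2\le-\|w\|_\Sigma^2/8\le-r_k^2/16-\lambda n\|\alpha\|^2/16.
$$

This part of (9) is at most $Ce^{-r_k^2/16}(8/\lambda)^{|u|/2}$. Its contribution to (8) is bounded by

$$
C\sum_{(a,u)\ne(\emptyset,\emptyset)}(e^{-\rho}p^{-2})^{|u|}e^{-3\rho|a|}=O(e^{-\rho}).
$$

**Step 3: A first moment bound.** Let $\mathcal B_k=\{\alpha:\|w_k(\alpha)\|_\Sigma\le r_k\}$, a nonrandom set, and discard the models for which it has zero volume. Let $M_k$ be the average of $e^{\mathcal L(w_k(\alpha))}$ over $\mathcal B_k$. By (4), $\mathbb EM_k=1$.

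By (3), $\mathcal B_k$ lies in a ball of radius $r_k/\sqrt{\lambda n}$. A ball of radius $r$ in $\mathbb R^l$ has volume at most $(2\pi er^2/l)^{l/2}$. Hence, with $l=|u|\ge1$,

$$
\Big(\frac n{2\pi}\Big)^{l/2}\operatorname{vol}(\mathcal B_k)\le\Big(\frac{er_k^2}{\lambda l}\Big)^{l/2}\le(C\log p)^{l/2}e^{|a|\rho/(2\log p)}.
$$

The outer inequality also holds for $l=0$. On $\mathcal B_k$, the second term of the exponent in (9) is at most $CB(|u|+|a|\rho/\log p)$. Thus, on $\Omega$, what remains of (8) is at most

$$
C\sum_{k\ne t,\ |k|\le m}(C_2\theta/p)^{|u|}\,e^{3\rho|a|}\,M_k \tag{10}
$$

for a constant $C_2$. The terms with $a=\emptyset$ have total expectation at most $C(e^{C_2\theta}-1)=O(\theta)$.

Now let $|a|=j\ge1$, and set

$$
A=\Delta+\log m,\qquad N_j=\min\{m,\ \sqrt m+30jK\}.
$$

Consider the terms with $|u|=l>N_j$. They exist only if $N_j<m$. In that case $K=\rho/A$, and $l\ge\max(\sqrt m,\rho/A)$. Using $\log\rho\le\log l+\log A\le\log l+A/2$, we obtain

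$$
A=\log(1/\theta)+\tfrac12\log\log p+\log m\le\log(1/\theta)+\tfrac52\log l+A/4.
$$

Hence $A\le4\log(l/\theta)$. Since $A\to\infty$, it follows that

$$
(C_2\theta)^l/l!\le(eC_2\theta/l)^l\le e^{-Al/5}.
$$

The sum of these bounds over $l>N_j$ is at most $2e^{-6j\rho}$. There are at most $e^{j\rho}$ sets $a$ of size $j$. These terms of (10) therefore have total expectation at most $C\sum_{j\ge1}e^{-2j\rho}=O(e^{-\rho})$.

**Step 4: One test for each omitted set.** Fix $a$ with $|a|=j\ge1$, and write $N=N_j$. Let $\mathcal W_a$ consist of all $w_k(\alpha)$ with $t\setminus k=a$, $|k|\le m$, $|u|\le N$ and $\alpha\in\mathcal B_k$. We construct an event $\mathcal T_a$ such that

$$
P(\mathcal T_a^c)\le e^{-6j\rho},\qquad
\sup_{w\in\mathcal W_a}\mathbb E\big[e^{\mathcal L(w)}1_{\mathcal T_a}\big]\le e^{-6j\rho}. \tag{11}
$$

We may assume that $\mathcal W_a$ is nonempty.

We have $N\le\sqrt m+30\min(m,jK)$ and $\min(m,jK)^2/m\le jQ$. Together with $j\le m$, these give

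$$
(N+j)^2\rho/m\le3600\,j\Psi. \tag{12}
$$

Put $r^2=B(N+j)\rho$. Every $w=X\delta\in\mathcal W_a$ satisfies $\|w\|_\Sigma\le r$ and

$$
\|w\|_\infty\le\kappa r\le\tfrac12,\qquad \delta(a)=-\beta_0(a),\qquad \|\delta(t^c)\|_1^2\le\frac{Nr^2}{\lambda n}. \tag{13}
$$

The properties in (13) persist under convex combinations.

Take such a convex combination $\delta$, and let $V=\|\delta(t^c)\|_1$. If $V>0$, draw $m$ indices independently from $t^c$ with probabilities $|\delta_i|/V$. Let $\tilde\delta$ agree with $\delta$ on $t$, and give it mass $V\operatorname{sign}(\delta_i)/m$ for each draw of $i$. If $V=0$, set $\tilde\delta=\delta$. Then $X\tilde\delta$ is sparse and has mean $X\delta$. Since $\|X_i\|_\Sigma^2\le n/4$, averaging (3) over the draws gives

$$
\lambda njb^2\le\|X\delta\|_\Sigma^2+\frac{nV^2}{4m}\le\|X\delta\|_\Sigma^2+\frac{900B}{\lambda}\,j\Psi,
$$

where the last step uses (12) and (13).

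Choose $C_1=(600+900B/\lambda)/\lambda$. Let $w^*$ be the point of smallest $\Sigma$-norm in the closed convex hull of $\mathcal W_a$. Then $\|w^*\|_\Sigma^2\ge600j\Psi$, and $\langle w^*,w\rangle_\Sigma\ge\|w^*\|_\Sigma^2$ for all $w\in\mathcal W_a$. By (3) and (12),

$$
\kappa^2r^4=B^2(\kappa^2m\rho)(N+j)^2\rho/m=o(j\Psi),
$$

so $\kappa r^2\le\|w^*\|_\Sigma/2$.

Set $z=\sqrt{6j\rho}\;w^*/\|w^*\|_\Sigma$. Then $\|w^*\|_\Sigma\ge10\|z\|_\Sigma$ and $\|z\|_\infty\le1/2$. By (5), for $w\in\mathcal W_a$,

$$
z'\nabla D(w)\ge\|z\|_\Sigma(\|w^*\|_\Sigma-\kappa r^2)\ge5\|z\|_\Sigma^2.
$$

Define $\mathcal T_a=\{\xi'z\le2\|z\|_\Sigma^2\}$. By (4) and (5),

$$
P(\mathcal T_a^c)\le e^{D(z)-2\|z\|_\Sigma^2}\le e^{-\|z\|_\Sigma^2}.
$$

Next use $1_{\mathcal T_a}\le\exp(2\|z\|_\Sigma^2-\xi'z)$, (4), and $D_w(-z)\le(e/2)\|z\|_\Sigma^2$. They give

$$
\mathbb E\big[e^{\mathcal L(w)}1_{\mathcal T_a}\big]\le\exp\{2\|z\|_\Sigma^2-z'\nabla D(w)+D_w(-z)\}\le e^{-\|z\|_\Sigma^2}.
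$$

This proves (11).

All the events $\mathcal T_a$ hold with probability at least $1-\sum_{j\ge1}e^{-5j\rho}\to1$. Restricted to their intersection, the terms of (10) with $a\ne\emptyset$ and $|u|\le N_{|a|}$ have expectation at most

$$
Ce^{C_2\theta}\sum_{j\ge1}e^{j\rho+3j\rho-6j\rho}=O(e^{-\rho}).
$$

Markov's inequality now gives (8). ∎

*Proof of Proposition 3.6.* By Fubini's theorem, $\mathbb E[e^{-\rho|k|}J_k]=\omega^{|k|}$ for every $k$. The assumption implies $p\omega\le m$, so

$$
\mathbb E\sum_{|k|>m}e^{-\rho|k|}J_k\le\sum_{l>m}\frac{(p\omega)^l}{l!}\le\Big(\frac{ep\omega}{m}\Big)^m\le e^{-2s\rho}.
$$

Lemma A.1 gives $e^{-\rho|t|}J_t\ge ce^{-s\rho}$. The odds of $\{|Z|>m\}$ against $t$ are thus $O_P(e^{-\rho})$, and Theorem 3.4 handles the other models. ∎

### Part C: Proof of Theorem 3.5

We use random designs with independent rows and entries $\pm1$. In each case we show that, with joint probability tending to one, Condition 3.2 holds with $\lambda=1/10$ and the claimed bound on $R_n$ holds. Fubini's theorem then supplies deterministic designs with the same properties.

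By Hoeffding's inequality, with probability tending to one, all entries of $n^{-1}X'X$ are within $O(\sqrt{\log p/n})$ of their means. All principal submatrices of order at most $2m$ are then within $o(1)$ of their means in operator norm. Write $y_i=2E_i-1$, so that the likelihood is $\prod_iF(y_ix_i\beta)$.

**Proof of (a).** Let $j$ be the largest power of 4 with $1\le j\le\min(s,m/2)$, and let $t=\{1,\dots,j\}$. Let $U$ be the $j\times j$ Kronecker power of the $4\times4$ matrix $\mathbf 1\mathbf 1'-2I$. It has entries $\pm1$, with $U'U=jI$ and $U\mathbf 1=\sqrt j\,\mathbf 1$.

Let the rows $x_{i,t}$ of $X_t$ run cyclically through the rows of $U$. Let all other entries of $X$ be independent uniform signs, and take $\beta_0(t)=j^{-1/2}\mathbf 1$. Then $\eta_i=1$ and $\sigma_i^2>0.19$. The mean of $n^{-1}X'X$ is within $O(j^2/n)$ of $I$ in operator norm. So $(X,\beta_0)\in\mathcal C_n(b)$ with probability tending to one.

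For $|\alpha|\le\alpha_*=\sqrt{\log p/(2n)}$, define the increasing bijection $\phi_\alpha$ of $\mathbb R$ by

$$
F(\phi_\alpha(x))=\tfrac12\{F(x+\alpha)+F(x-\alpha)\}.
$$

Then $|\phi_\alpha(x)-x|\le|\alpha|$. Concavity of $\mu\mapsto\mu(1-\mu)$ gives $0<\phi_\alpha'\le1$. Apply $\phi_\alpha$ coordinatewise and put $\tilde\beta=U^{-1}\phi_\alpha(U\beta)$. The map $\beta\mapsto\tilde\beta$ is a bijection of $\mathbb R^j$ with Jacobian in $(0,1]$, and

$$
\|\tilde\beta-\beta\|\le|\alpha|,\qquad x_{i,t}\tilde\beta=\phi_\alpha(x_{i,t}\beta).
$$

For $l\notin t$, define

$$
\Lambda_l(\tilde\beta,\alpha)=\prod_i\frac{F\{y_i(x_{i,t}\beta+\alpha x_{il})\}}{F(y_ix_{i,t}\tilde\beta)}.
$$

Each factor has the form $1+e_ix_{il}$, where $e_i$ does not depend on $X_l$. Since $\log F$ is 1-Lipschitz, $|e_i|\le\tanh|\alpha|\le|\alpha|$. Given $\mathbf E$, the variable $\Lambda_l$ therefore has mean one and second moment at most $e^{n\alpha_*^2}=\sqrt p$.

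Let $\bar\Lambda_l$ be the average of $\Lambda_l$ when $\alpha$ is uniform on $[-\alpha_*,\alpha_*]$ and $\tilde\beta$ follows the posterior of model $t$ conditioned on $\|\tilde\beta\|\le2$. The $J_k$ do not involve $\rho$, so we may apply Lemmas A.1 and A.3 with $\rho=\log p$. They show that this ball has posterior mass at least $1/2$ with probability tending to one. On the ball, $\|\beta\|^2+\alpha^2\le10$. Changing variables from $\beta$ to $\tilde\beta$ in $J_{t\cup\{l\}}$ gives

$$
J_{t\cup\{l\}}/J_t\ge c\sqrt n\,\alpha_*\,\bar\Lambda_l.
$$

Given $\mathbf E$, the $\bar\Lambda_l$ are independent, with mean one and second moment at most $\sqrt p$. There are at least $p/2$ of them. By Chebyshev's inequality, with probability tending to one,

$$
\sum_{l\notin t}J_{t\cup\{l\}}/J_t\ge c\,p\sqrt{\log p}. \tag{14}
$$

Since $j+1\le m$, multiplication by $e^{-\rho}$ proves (a). ∎

**Proof of (b).** For each $n$ we use one of two constructions. In both, we show that $R_n\ge e^{\rho/2}$ with probability tending to one.

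*Case 1: $Q\le16$.* Use the design of part (a) with $j=1$, and take $\beta_{01}=\sqrt{\rho/n}\ge b$. Condition 3.2 holds as before. We have

$$
\log J_\emptyset\ge-\rho/8-\beta_{01}\Big|\sum_i\xi_i\Big|=-\rho/8-O_P(\sqrt\rho).
$$

By Lemma A.3, $\log J_t\le3\sqrt{\log p}$ with probability tending to one. The claim follows from $R_n\ge e^\rho J_\emptyset/J_t$.

*Case 2: $Q>16$.* Here $K>16$, so $A=\Delta+\log m\le\rho/K<\rho/16$. It follows that $\log p\ge15\rho/16$ and $m\le p^{1/15}$. Put

$$
j=\min\{s,\lfloor m/K\rfloor\},\qquad l=\lfloor jK/8\rfloor,\qquad
\epsilon=\frac1{2\sqrt m},\qquad \alpha_0=\sqrt{\frac{\log p}{4n}}.
$$

Then $j\ge1$, $jK/16\le l\le m/8$ and $jK^2/m\ge Q/2$.

Let $t=\{1,\dots,j\}$. Fill $X_t$ with independent uniform signs, and put $f_i=j^{-1/2}\sum_{r\in t}x_{ir}$. Given $X_t$, let the other entries be independent signs with $\mathbb E(x_{ir}\mid X_t)=\epsilon f_i$. This is possible because $|\epsilon f_i|\le1/2$. Give every true coefficient the value $\beta_*=l\alpha_0\epsilon/\sqrt j$. Then

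$$
n\beta_*^2=\frac{l^2\log p}{16mj}\ge\frac{Q\log p}{8192}\ge2^{-15}\Psi\ge nb^2.
$$

Also $\eta_i=l\alpha_0\epsilon f_i$, so $\max_i|\eta_i|\le m\alpha_0\to0$ and $\sigma_i^2\to1/4$ uniformly.

Suppose that $\delta$ has at most $m$ nonzero coordinates outside $t$. Then $|\epsilon\sum_{r\notin t}\delta_r|\le\|\delta(t^c)\|/2$, and

$$
\mathbb E(x_i\delta)^2=\Big\|\delta(t)+\frac{\epsilon\sum_{r\notin t}\delta_r}{\sqrt j}\,\mathbf 1\Big\|^2+(1-\epsilon^2)\|\delta(t^c)\|^2\ge\tfrac12\|\delta\|^2.
$$

So $(X,\beta_0)\in\mathcal C_n(b)$ with probability tending to one.

For $u\subset t^c$ with $|u|=l$, define

$$
\Lambda_u=\prod_i\frac{F(y_i\alpha_0\sum_{r\in u}x_{ir})}{F(y_i\eta_i)}.
$$

Lemma A.1 gives $J_u\ge\Lambda_u/2$. Write $\mathbb E_*$ for expectation given $(X_t,\mathbf E)$. Under this conditioning the other entries remain independent, and $\bar\Lambda=\mathbb E_*\Lambda_u$ does not depend on $u$.

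We first bound $\bar\Lambda$ from below. Given $X_t$, it is the likelihood ratio of independent Bernoulli$(\bar\mu_i)$ variables to the true law, where

$$
\bar\mu_i=\mathbb E\Big\{F\Big(\alpha_0\sum_{r\in u}x_{ir}\Big)\Bigm|X_t\Big\}.
$$

The argument of $F$ has conditional mean $\eta_i$ and variance at most $l\alpha_0^2$. Hence $|\bar\mu_i-\mu_i|\le l\alpha_0^2$. Bounding the Kullback–Leibler divergence of each response by the chi-squared divergence gives

$$
\mathbb E(-\log\bar\Lambda)\le5nl^2\alpha_0^4\le m^2(\log p)^2/n=o(\rho).
$$

Since $\mathbb E(\log\bar\Lambda)_+\le\mathbb E\bar\Lambda=1$, it follows that $\log\bar\Lambda\ge-o_P(\rho)$.

Next we show that the average of the $\Lambda_u$ is close to $\bar\Lambda$. Let $|u\cap u'|=d$. Given also the $d$ shared entries of row $i$, the $i$th factors of $\Lambda_u$ and $\Lambda_{u'}$ are independent with a common mean, which we write as $e^{\chi_i}$. Changing one shared entry changes $\chi_i$ by at most $2\alpha_0$. The bounded differences inequality (McDiarmid 1989) states that, for such a function of $d$ independent variables,

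$$
\mathbb E_*e^{2(\chi_i-\mathbb E_*\chi_i)}\le e^{2d\alpha_0^2}.
$$

With Jensen's inequality this gives $\mathbb E_*e^{2\chi_i}\le e^{2d\alpha_0^2}(\mathbb E_*e^{\chi_i})^2$. Multiplying over the rows,

$$
\mathbb E_*(\Lambda_u\Lambda_{u'})\le\bar\Lambda^2p^{|u\cap u'|/2}.
$$

A uniformly chosen $u'$ contains a given $d$-subset of $u$ with probability at most $\{l/(p-j)\}^d$. The average of $p^{|u\cap u'|/2}$ is therefore at most

$$
\{1+l\sqrt p/(p-j)\}^l\to1.
$$

By Chebyshev's inequality, with probability tending to one,

$$
\sum_uJ_u\ge\frac14\binom{p-j}{l}\bar\Lambda\ge\frac14\Big(\frac pm\Big)^l\bar\Lambda.
$$

Finally, (2) gives $G(l)/G(j)\ge e^{j\rho}\{e^{-\rho}/(2m)\}^l$, and

$$
l\{\Delta+\log(2m^2)\}\le3lA\le3j\rho/8.
$$

Combining these bounds with Lemma A.3, we obtain, with probability tending to one,

$$
R_n\ge\tfrac14\bar\Lambda\exp\{5j\rho/8-3j\sqrt{\log p}\}\ge e^{\rho/2}.\qquad∎
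$$

### Part D: Proofs of the corollaries

*Proof of Corollary 4.1.* Here $\omega\asymp1/p$, so $\Delta=\log\max(\sqrt n,p^{1+\delta})+O(1)$. Thus $\Delta\asymp\rho\asymp\log(np)$, the quantity $K$ is bounded, and $\Psi\asymp\log(np)$. The parameter $\theta$ has the stated order and tends to zero. Moreover,

$$
m^2\log(np)\le n(\log p/n)^{d'}+n^{1-d'}\log n=o(n),
$$

so Condition 3.1 holds. Apply Theorems 3.4 and 3.5. ∎

*Proof of Corollary 4.2.* In case (i), $\rho=\log(p\sqrt n)+O(1)$ and $\theta\asymp\sqrt{\log p/n}$.

In case (ii), put $\zeta=\sqrt{1+n\tau_0^2}/(\sqrt n\,\tau)$. The weights satisfy

$$
\frac{G(l+1)}{G(l)}=\zeta\,\frac{l+1}{p-l},
$$

so (2) holds with $e^{-\rho}=2m\zeta/p$. Then $\rho=\log(p\sqrt n/m)+O(1)$ and $\theta\asymp m\sqrt{\log p/n}$.

In both cases $\theta\to0$, $\rho\asymp\log(np)$ and $\Delta+\log m\asymp\log n$. Hence $\Psi\asymp\Psi_0$, and Theorems 3.4 and 3.5(b) apply. For the last assertion, multiply (14) by $G(j+1)/G(j)\ge j\zeta/p$ and use $j\ge s/8$. ∎

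## References

Bach, F. (2010), "Self-Concordant Analysis for Logistic Regression," *Electronic Journal of Statistics*, 4, 384–414.

Bakry, D. and Émery, M. (1985), "Diffusions Hypercontractives," in *Séminaire de Probabilités XIX*, Springer, 177–206.

Barndorff-Nielsen, O. (1978), *Information and Exponential Families in Statistical Theory*, Wiley.

Castillo, I., Schmidt-Hieber, J., and van der Vaart, A. (2015), "Bayesian Linear Regression with Sparse Priors," *Annals of Statistics*, 43, 1986–2018.

Johnson, V. E. and Rossell, D. (2012), "Bayesian Model Selection in High-Dimensional Settings," *Journal of the American Statistical Association*, 107, 649–660.

Kasprzak, M. J., Giordano, R., and Broderick, T. (2022), "How Good Is Your Laplace Approximation of the Bayesian Posterior? Finite-Sample Computable Error Bounds for a Variety of Useful Divergences," arXiv:2209.14992.

Le Cam, L. (1973), "Convergence of Estimates under Dimensionality Restrictions," *Annals of Statistics*, 1, 38–53.

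Lee, J., Chae, M., and Martin, R. (2025), "Advances in Bayesian Model Selection Consistency for High-Dimensional Generalized Linear Models," arXiv:2408.04359.

Li, H. and Lu, X. (2026), "Bernstein–von Mises Theorem for Sparse Generalized Linear Models," arXiv:2605.27137.

McDiarmid, C. (1989), "On the Method of Bounded Differences," in *Surveys in Combinatorics*, Cambridge University Press, 148–188.

Narisetty, N. N. and He, X. (2014), "Bayesian Variable Selection with Shrinking and Diffusing Priors," *Annals of Statistics*, 42, 789–817.

Narisetty, N. N., Shen, J., and He, X. (2019), "Skinny Gibbs: A Consistent and Scalable Gibbs Sampler for Model Selection," *Journal of the American Statistical Association*, 114, 1205–1217.

Oliveira, R. I. (2016), "The Lower Tail of Random Quadratic Forms with Applications to Ordinary Least Squares," *Probability Theory and Related Fields*, 166, 1175–1194.

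Pisier, G. (1981), "Remarques sur un Résultat Non Publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique.

Rognon-Vael, P., Rossell, D., and Zwiernik, P. (2025), "Improving Variable Selection Properties with Data Integration and Transfer Learning," arXiv:2502.15584.

Rossell, D. (2022), "Concentration of Posterior Model Probabilities and Normalized $L_0$ Criteria," *Bayesian Analysis*, 17, 565–591.

Scott, J. G. and Berger, J. O. (2010), "Bayes and Empirical-Bayes Multiplicity Adjustment in the Variable-Selection Problem," *Annals of Statistics*, 38, 2587–2619.
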